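# Identifying Stratified Recurrent Event Models from a Single Window When Earlier Events Are Unobserved

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the dependence of recurrent events on their past can be learned from records that omit that past. We consider unspecified time-varying intensities stratified by the lifetime number of events, and we place no model on the process before the data extraction window. Without a frailty, one window of any length identifies the number of strata, all the intensities, and the distribution of the unobserved entry stratum, outside an explicit exceptional family on which identification fails. The family includes every two-stratum model, but only degenerate models with more strata. With an unspecified frailty, which may depend on the earlier events, the exceptions disappear as soon as the frailty takes three values. Two values are not enough. For the identified models without frailty, we construct a closed-form estimator that is root-$n$ consistent for cumulative intensities and attains the usual complete-history rate for time-varying coefficients.

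*keywords:* Frailty; Identifiability; Initial conditions; Partially known stratification; Zero-truncated recurrent events.

## 1 Introduction

This study is motivated by the analysis of mental health-related emergency department (MHED) visits in Chen, Hu, Rosychuk, and Zeng (2025). Their data cover children in Alberta over seven calendar years, and their question is how earlier visits affect the risk of another. They use a stratified model of the type introduced by Prentice, Williams, and Peterson (1981). The difficulty is that a child born before the extraction window enters it with an unknown number of visits, and hence in an unknown stratum.

Existing methods supply a model for the missing past. Chen, Hu, and Rosychuk (2025) and Chen et al. (2025) assume that the event process is independent of the birthdate, so that younger subjects reveal what happened earlier to older ones. Xiong, Hu, and Rosychuk (2024) report differences between generations, and both Chen et al. (2025) and Chen, Hu, and Rosychuk (2026) leave the removal of this assumption to future work. Hernández-Herrera, Moriña, and Navarro (2022) include a frailty and impute the number of earlier episodes from a parametric count model.

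The difficulty is a form of the initial conditions problem (Heckman, 1981). Classical identification results for frailty models, such as those of Elbers and Ridder (1982) and Honoré (1993), take the position of each observed spell in the history as known. Results for hidden Markov models give generic identification (Allman, Matias, and Rhodes, 2009) or describe equivalent time-homogeneous representations by similarity transformations (Ito, Amari, and Kobayashi, 1992; Rydén, 1996). To our knowledge, it has not been determined when a count-stratified model can be recovered without a model for the past.

We show that such a model is usually unnecessary. Proposition 1 gives a necessary and sufficient condition for identification without frailty. Proposition 2 shows that an unknown frailty with at least three values removes every exception, and that the intensities then need no census information. Proposition 3 provides an estimator. We borrow the similarity argument from the hidden Markov literature, and the first step of our estimator from the spectral method of Hsu, Kakade, and Zhang (2012). The new ingredients are the classification of the similarities that preserve a count-stratified model (Lemma 2) and a rigidity result for powers of survival functions (Lemma 3).

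Section 2 sets up the model. Section 3 states the identification results, and Section 4 develops the estimator. Section 5 returns to the MHED design, and Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Modeling

Fix a birthdate and a covariate value, and shift the age scale so that the observation window is $(0,\tau]$. Let $N(t)$ count all events from birth to time $t$. Its increments in the window are recorded, but $N(0)$ is not. For a finite $K$, define the stratum $S(t)=\min\{N(t-)+1,K\}$ and the entry stratum $S_0=\min\{N(0)+1,K\}$. Given the full history $\mathcal H(t)$ and an unobserved frailty $\xi>0$, the intensity is

$$\lambda(t\mid\mathcal H(t),\xi)=\xi\,\lambda_{S(t)}(t),\qquad 0<t\le\tau. \tag{1}$$

Model (1) is imposed only inside the window. The functions $\lambda_s$ may depend on the birthdate and the covariates in any way. The count-stratified model of Chen et al. (2025) has $\xi\equiv1$ and intensities $\lambda_{0s}(a)\exp\{\beta_s(a)'z\}$ at age $a$. Their application uses $K=2$.

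Write $\Lambda_s(t)=\int_0^t\lambda_s$, $G_s(d\nu)=P(S_0=s,\ \xi\in d\nu)$, and $\pi_s=P(S_0=s)$. The parameter consists of $K$, the $\lambda_s$, and the $G_s$. All parameters considered satisfy the following conditions.

I. Each $\lambda_s$ is positive and continuous on $[0,\tau]$.

II. If $K\ge2$, then $\lambda_{K-1}(\tau)\ne\lambda_K(\tau)$.

III. $P(S_0=1\mid\xi)>0$ almost surely.

Condition II says that the top two strata differ at the end of the window. Condition III says that some subjects at each frailty level have had no earlier event. When a frailty is present, we fix its scale by $\lambda_K(\tau)=1$.

The *window law* is the distribution of the event times in $(0,\tau]$. The *zero-truncated law* is that distribution given at least one event. An administrative database provides the latter. A census count of the group adds the probability of no event, and thus yields the window law.

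Let $s^+=\min(s+1,K)$ and define

$$c_s(t)=\lambda_s(t)\exp\Big\{\int_t^\tau(\lambda_s-\lambda_{s^+})\,du\Big\},\qquad w_s=\pi_se^{-\Lambda_s(\tau)}. \tag{2}$$

Let $X(t)$ be the $K\times K$ matrix with entries $X_{s,s^+}(t)=c_s(t)$ and zeros elsewhere, and let $w=(w_1,\dots,w_K)$. Without frailty, we multiply the usual counting-process likelihood by $\pi_s$ and sum over the entry stratum $s$. This gives the density of exactly $m\ge0$ events at $t_1<\dots<t_m$:

$$p(t_1,\dots,t_m)=w\,X(t_1)\cdots X(t_m)\,\mathbf 1. \tag{3}$$

With a frailty, (3) is evaluated with the intensities $\nu\lambda_s$ and integrated over $\nu$.

## 3 Identification from a Single Window

### 3.1 *Identification without Frailty*

Let $\xi\equiv1$ and $K\ge2$. We call the intensities *exceptional* if one of the following holds.

- **(E1)** $c_{K-1}\propto c_K$.
- **(E2)** There are an integer $r\ge1$ and a function $\varphi\in\operatorname{span}\{c_{K-1},c_K\}$, not proportional to $c_K$, such that for $2\le j\le K-1$,

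$$c_{K-j}\propto\begin{cases}\varphi,& j\equiv1 \pmod r,\\ c_K,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *Consider Model (1) without frailty, with $K\ge2$.*

*(i) If the intensities are not exceptional, then no other parameter of this model, with any number of strata, has the same window law.*

*(ii) If they are exceptional and every $\pi_s>0$, then a continuum of parameters with $K$ strata have the same window law.*

Every two-stratum model is exceptional, since the requirement in (E2) is then empty. For $K\ge3$, linear independence of $c_{K-2}$, $c_{K-1}$ and $c_K$ rules out both cases. A generic condition on the top three strata therefore identifies all $K$ intensities and the whole entry distribution. For $K=3$, this condition is equivalent to being non-exceptional.

The criterion is especially simple for proportional baselines $\lambda_s=\eta_s\lambda_0$ with $\eta_s\ne\eta_{s+1}$. Here $c_K\propto\lambda_0$ and, for $s<K$,

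$$c_s\propto\lambda_0\exp\Big\{(\eta_{s+1}-\eta_s)\int_0^t\lambda_0\Big\}.$$

Exponentials with distinct exponents are linearly independent. Hence *these intensities are exceptional exactly when $\eta_1,\dots,\eta_K$ form an arithmetic progression.* For example, the model $\lambda_0(t)\exp[\gamma\min\{N(t-),5\}]$ of Cook and Lawless (2007) is identified for every $\gamma\ne0$, even against competitors with non-proportional baselines.

### 3.2 *Identification with an Unspecified Frailty*

A frailty would seem to worsen the problem, since a subject with many recorded events may be frail or may have had events before. The next result shows that it helps.

**Proposition 2.** *Let two parameters of Model (1) have the same zero-truncated law, and let the first have $K\ge2$ strata.*

*(i) Their frailty distributions have the same null sets.*

*(ii) If the frailty distribution has at least three support points, then the two parameters have the same number of strata and the same functions $\lambda_s$.*

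*(iii) In case (ii), they also have the same joint distribution of $(S_0,\xi)$, provided that their window laws agree or the frailty has no atoms.*

There is no exceptional set here, and $K=2$ is allowed. The frailty needs no parametric form, no finite moment, and no independence from the past. The reason is that events in the top stratum reveal the frailty distribution, after which the frailty acts like a covariate with a known multiplicative effect. By part (i), the presence of a frailty is itself identified.

Three support points cannot be reduced to two. Take $\tau=1$, $K=2$, $\lambda_2(t)=1/(2-t)$, and $\lambda_1(t)=x/(1-xt)$ with $x\in(0,1)\setminus\{1/2\}$. Let $\xi\in\{1,2\}$ and $g_{s\nu}=P(S_0=s,\xi=\nu)>0$. The subdensities of the first recorded event for $\xi=1$ and $\xi=2$ are

$$xg_{11}+g_{21}/2\qquad\text{and}\qquad 2(xg_{12}+g_{22}/2)-2t(x^2g_{12}+g_{22}/4).$$

These determine the window law, because all later events have intensity $\xi\lambda_2$. Holding their three coefficients and the total mass fixed gives a nonsingular linear system in the $g_{s\nu}$. Thus $x$ can be varied locally without changing the law.

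## 4 Estimation Procedure

We first consider the model without frailty, with known $K\ge3$. Suppose that there are $n$ independent and identically distributed subjects. Those without events are absent from the database, but they enter the calculations below only through the census count $n$.

Choose $0<\tau_L<\tau_R<\tau$. For each subject, let

$$V=\min\{N(\tau_L)-N(0)+1,K\},\quad N^\circ=N(\tau_R)-N(\tau_L),\quad W=N(\tau)-N(\tau_R)+1.$$

When $N^\circ=1$, let $T$ be the time of that event. For $k,l=1,\dots,K$, let $\hat H_{kl}$, $\hat v_k$ and $\hat J_{kl}(t)$ be the sample proportions estimating

$$H_{kl}=P(V=k,W=l,N^\circ=0),\qquad v_k=P(V=k,N^\circ=0),$$

$$J_{kl}(t)=P(V=k,W=l,N^\circ=1,T\le t).$$

A single subscript on a matrix denotes a row.

**Algorithm 1.** For $t\in[\tau_L,\tau_R]$:

1. Compute $\hat M(t)=\hat J(t)\hat H^{-1}$.
2. Find the unit upper triangular matrix $\hat Y$ that minimizes
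$$\sum_{s=1}^{K-2}\int_{\tau_L}^{\tau_R}\big\|Y_s\hat M(t)-\hat M_{s,s+1}(t)Y_{s+1}\big\|^2dt.$$
3. Set $\hat Q=\operatorname{diag}(\hat Y\hat v)^{-1}\hat Y$ and $\hat C_s(t)=\{\hat Q\hat M(t)\hat Q^{-1}\}_{s,s^+}$.
4. Set $\hat R_K(t)=\exp\{\hat C_K(\tau_R)-\hat C_K(t)\}$. For $s=K-1,\dots,1$, set $\hat R_s(t)=1+\int_{(t,\tau_R]}\hat R_{s+1}\,d\hat C_s$.
5. Estimate $\Lambda_s(t)-\Lambda_s(\tau_L)$ by $\log\{\hat R_s(\tau_L)/\hat R_s(t)\}$. Estimate $P\{S(\tau_L)=s\}$ by $\hat R_s(\tau_L)\sum_k(\hat Q^{-1})_{ks}$.

Step 2 is linear least squares, so no iteration or starting value is required. With a bounded, compactly supported kernel $\mathcal K$ and $\mathcal K_h=\mathcal K(\cdot/h)/h$, we estimate the intensity by

$$\hat\lambda_s(t)=\frac{\hat R_{s^+}(t)}{\hat R_s(t)}\int\mathcal K_h(u-t)\,d\hat C_s(u).$$

**Proposition 3.** *Suppose that the intensities are not exceptional. There is a $\delta>0$ such that the following hold whenever $\tau_L<\delta$ and $\tau_R>\tau-\delta$.*

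*(i) Weak convergence: The estimators in Step 5 exist with probability tending to one. Their errors, multiplied by $\sqrt n$, converge jointly to a centered Gaussian element of $\ell^\infty[\tau_L,\tau_R]^K\times\mathbb R^K$. The nonparametric bootstrap is consistent for this limit.*

*(ii) Pointwise rate: Let the intensities be $\alpha$-Hölder, let $\mathcal K$ have order $\lfloor\alpha\rfloor$, and let $h\asymp n^{-1/(2\alpha+1)}$. Then $\hat\lambda_s(t)-\lambda_s(t)=O_p(n^{-\alpha/(2\alpha+1)})$ for each $t\in(\tau_L,\tau_R)$.*

The rate in (ii) is the usual one for a smooth intensity when the entire history is recorded. Part (i) covers every non-exceptional parameter and needs no smoothness beyond continuity.

Under Proposition 2, a consistent estimator is also available. Restrict the parameter to a set that contains the truth and is compact under uniform convergence of the $\lambda_s$ and weak convergence of the $G_s$. Minimize $\sum_j2^{-j}|P_n(\mathcal A_j)-P_\theta(\mathcal A_j)|$ over that set, where $P_n$ is the empirical window law and $\{\mathcal A_j\}$ is a countable measure-determining class. The density is pointwise continuous in $\theta$, so Scheffé's lemma makes the criterion continuous. It converges uniformly, almost surely, to a limit that vanishes only at the truth. The minimizer is therefore strongly consistent.

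## 5 Implications for the MHED Design

Let $[W_L,W_R]$ be the extraction window in calendar time, and take an age interval $(a_0,a_0+\tau]$ with $\tau<W_R-W_L$. Every subject born in $[W_L-a_0,\ W_R-a_0-\tau]$ is observed throughout this interval. Suppose that the regression model $\lambda_{0s}(a)\exp\{\beta_s(a)'z\}$ holds during the extraction window. The subjects in this birth range with covariate $z$ then follow Model (1) with some entry distribution, however their earlier histories vary with birthdate.

Assume that there are finitely many covariate groups, each with a positive population share and non-exceptional intensities, and that the design $(1,z')$ has full rank. We can apply Algorithm 1 in each group and regress $\log\hat\lambda_s(a\mid z)$ on $(1,z')$. Under the conditions of Proposition 3(ii), the slope satisfies

$$\hat\beta_s(a)-\beta_s(a)=O_p\big(n^{-\alpha/(2\alpha+1)}\big).$$

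Neither independence of the birthdate nor a subject followed from birth is required.

For two strata without frailty, one window cannot replace an assumption about the past. The window law depends only on $\lambda_2$ and on

$$\bar F(t)=\pi_1e^{-\Lambda_1(t)}+\pi_2e^{-\Lambda_2(t)}.$$

It is therefore reproduced exactly by a model in which nobody has an earlier visit and the first-visit intensity is $-d\log\bar F/dt$.

For instance, let two groups share $\lambda_1=0.01$ and $\lambda_2=0.2$, with $\pi_2=0.02$ in one and $\pi_2=0.10$ in the other. The true first-visit intensity ratio is 1. The equivalent model has ratio $0.029/0.0138\approx2.1$ at the start of the window. No sample size can separate the two explanations. If the second visit also changes the risk, then a third stratum generically separates them, although it makes the missing stratification finer.

## 6 Conclusion

We have shown that the timing of events within one window generally determines the count-specific intensities and the distribution of the unrecorded number of earlier events, capped at $K-1$. Without frailty, we have characterized the failures exactly and given a closed-form estimator for all the other cases. With a frailty taking at least three values, there are no failures.

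Several limitations remain. The results rely on Model (1), and in particular on a top stratum in which further events no longer change the intensity. Algorithm 1 is not claimed to be efficient, and it may be imprecise when repeated events are rare or the intensities are nearly exceptional. We have not studied its finite-sample performance or applied it to the MHED records.

Open questions include efficient estimation, convergence rates under an unspecified frailty, a full classification for two-point frailties, and models with infinitely many strata.

## A Proofs for Section 3

The densities extend continuously to $0\le t_1\le\dots\le t_m\le\tau$. With a frailty, this follows by dominated convergence, since the integrands are bounded by a multiple of $\nu^me^{-\epsilon\nu}$ for some $\epsilon>0$. Equal laws thus have equal densities also at tied times and at the endpoints. A tilde marks a competing parameter.

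### A.1 Proof of Proposition 1

**Lemma 1.** *(a) Any positive continuous functions $c_s$ and nonnegative weights $w_s$ arise through (2) from unique intensities $\lambda_s$ and nonnegative weights $\pi_s$.*

*(b) Let $A$ have rows $wX(0)^{k-1}$ and let $E$ have columns $X(\tau)^{l-1}\mathbf 1$, for $k,l=1,\dots,K$. Then $A$ is upper triangular with positive diagonal, and $E$ is invertible.*

*Proof.* (a) Under (2), the functions $R_s(t)=\exp\int_t^\tau\lambda_s$ satisfy

$$R_K(t)=\exp\int_t^\tau c_K,\qquad R_s(t)=1+\int_t^\tau c_sR_{s+1}\quad(s<K). \tag{4}$$

Conversely, define $R_s$ by (4), and put $\lambda_s=c_sR_{s^+}/R_s$ and $\pi_s=w_sR_s(0)$. Then $\dot R_s=-\lambda_sR_s$ and $R_s(\tau)=1$, which gives (2).

(b) Each multiplication by $X(0)$ moves the first nonzero entry of a nonnegative row one place to the right, until it reaches position $K$. Since $w_1>0$, the claim about $A$ follows.

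For $E$, note that $c_s(\tau)=\lambda_s(\tau)$. By Condition II, the last nonzero entry of $y=\{X(\tau)-c_K(\tau)I\}\mathbf 1$ is in position $K-1$. That of $X(\tau)^{l-1}y$ is in position $K-l$, for $l=1,\dots,K-1$. Together with $\mathbf 1$, these vectors are linearly independent, and they lie in the column space of $E$. ∎

**Lemma 2.** *For positive functions $c_1,\dots,c_K$ on an interval, the system*

$$\Gamma_sX(t)=c_s(t)\Gamma_{s+1}\qquad\text{for all }t\text{ and }s=1,\dots,K-2 \tag{5}$$

*has a nonzero strictly upper triangular solution $\Gamma$ if and only if (E1) or (E2) holds.*

*Proof.* For $K=2$ the system is empty and both assertions hold. Let $d=K-1\ge2$, $b_j=c_{K-j}$, and $\gamma_{ji}=\Gamma_{K-j,K-i}$ for $0\le i<j\le d$. Then (5) says that, for $2\le j\le d$,

$$\gamma_{j1}b_1+\gamma_{j0}b_0=\gamma_{j-1,0}\,b_j, \tag{6}$$

$$\gamma_{ji}b_i=\gamma_{j-1,i-1}\,b_j\qquad(2\le i<j). \tag{7}$$

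If $b_1=\kappa b_0$, a solution is given by $\gamma_{d1}=1$, $\gamma_{d0}=-\kappa$, and all other entries zero. Suppose from now on that $b_0$ and $b_1$ are linearly independent. If the entries $\gamma_{j-1,\cdot}$ all vanish, then so do the entries $\gamma_{j,\cdot}$. A nonzero solution can therefore be scaled to have $\gamma_{10}=1$.

Take such a solution. If $\gamma_{j1}=0$ for all $j\ge2$, induction in (6) gives $\gamma_{j0}\ne0$ and $b_j\propto b_0$ for all $j\ge2$. This is (E2) with $r=d$.

Otherwise, let $r+1$ be the smallest $j\ge2$ with $\gamma_{j1}\ne0$. The same induction gives $b_j\propto b_0$ for $2\le j\le r$, and $\gamma_{r0}\ne0$. By (6), $\varphi=b_{r+1}$ lies in $\operatorname{span}\{b_0,b_1\}$ and is not proportional to $b_0$. Applying (7) along the diagonal $j-i=r$ gives $\gamma_{i+r,i}\ne0$ and $b_{i+r}\propto b_i$ for $2\le i\le d-r$. This is (E2).

Conversely, assume (E2). Every $b_j$ lies in $\operatorname{span}\{b_0,b_1\}$, so we can solve (6) recursively from $\gamma_{10}=1$. The solution has $\gamma_{k+1,1}=0$ unless $r$ divides $k$. Consider (7) on the diagonal $j-i=k$. If $\gamma_{k+1,1}=0$, set that diagonal to zero for $i\ge2$. Otherwise $r$ divides $k$, so $b_{i+k}\propto b_i$ for $i\ge2$, and (7) can be solved successively. ∎

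*Proof of (i).* Consider the densities with $k-1$ events at $0$ and $l-1$ events at $\tau$. By (3), they form the matrix $AE$. Inserting one more event at $t$ gives $AX(t)E$.

Suppose that a competitor has the same window law. Form the first matrix with size $\max(K,\tilde K)$. It is invertible by Lemma 1, and by (3) its rank is at most $\min(K,\tilde K)$. Hence $K=\tilde K$.

Put $\Psi=\tilde A^{-1}A=\tilde EE^{-1}$, which is upper triangular with positive diagonal. Then

$$\tilde X(t)\Psi=\Psi X(t),\qquad \tilde w\Psi=w,\qquad \Psi\mathbf 1=\mathbf 1.$$

Write $\Psi=DU$, with $D$ diagonal and $U$ unit upper triangular. For $s\le K-2$, the first identity shows that $U_sX(t)$ is a scalar multiple of $U_{s+1}$. Comparing entries in position $s+1$ shows that the scalar is $c_s(t)$. Thus $U-I$ solves (5), and Lemma 2 gives $U=I$. Now $\Psi\mathbf 1=\mathbf 1$ forces $\Psi=I$, and Lemma 1(a) completes the proof.

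*Proof of (ii).* Take $\Gamma\ne0$ from Lemma 2 and put $U=I+\epsilon\Gamma$. By (5) and a direct calculation of the last two rows, $UX(t)U^{-1}$ equals $X(t)$ with $c_{K-1}$ replaced by $c_{K-1}+\epsilon\Gamma_{K-1,K}c_K$. Define

$$\Psi=\operatorname{diag}(U\mathbf 1)^{-1}U,\qquad \tilde X=\Psi X\Psi^{-1},\qquad \tilde w=w\Psi^{-1}.$$

For small $\epsilon$, the weights $\tilde w_s$ and the functions $\tilde c_s$ are positive, and $\tilde c_{K-1}(\tau)\ne\tilde c_K(\tau)$. Since $\Psi\mathbf 1=\mathbf 1$, every density (3) is unchanged. Lemma 1(a) gives corresponding intensities and weights, and $\sum_s\tilde\pi_s=1$ because the total mass is unchanged. Finally, $\tilde A=A\Psi^{-1}$ determines $\epsilon$, so these parameters are distinct. ∎

### A.2 A lemma on powers of survival functions

Linear dependence among powers of polynomials is studied by Reznick (2003). We need a result for real differentiable functions under a sign constraint.

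**Lemma 3.** *Let $L_0,\dots,L_3$ be continuously differentiable on an open interval, with derivatives that are pairwise distinct at every point. There are at most two values $\nu>0$ that admit real constants $a_{j\nu}$ with*

$$\sum_{j=0}^3a_{j\nu}e^{-\nu L_j}\equiv0,\qquad a_{2\nu}a_{3\nu}<0.$$

*Proof.* Suppose that $\nu_1<\nu_2<\nu_3$ are three such values, and let $\nu$ range over them. Put $\ell=(\dot L_j)_j$ and $z_\nu=(a_{j\nu}e^{-\nu L_j})_j$. Products of vectors are componentwise, and a centered dot denotes the inner product. We have $z_\nu\cdot\mathbf 1=0$ and, by differentiation, $z_\nu\cdot\ell=0$.

*Step 1: Smoothness.* For $\nu\ne\nu'$, the ratio $z_{2\nu}z_{3\nu'}/(z_{3\nu}z_{2\nu'})$ is strictly monotone in $t$. After shrinking the interval, any two of the $z_\nu$ are therefore linearly independent at every point.

Subtract $L_0$ from all the $L_j$ and use the new $L_1$ as time. Then $\ell$ is the unique vector orthogonal to $z_{\nu_1}$ and $z_{\nu_2}$ with $\ell_0=0$ and $\ell_1=1$. So $\ell$ is as smooth as $L$, and by induction $L$ is infinitely differentiable.

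*Step 2: A differential equation.* Let $u_j=1/\prod_{i\ne j}(\ell_j-\ell_i)$. Lagrange interpolation gives $u\cdot\ell^k=0$ for $k=0,1,2$ and $u\cdot\ell^3=1$. Hence $z_\nu=\iota_\nu u+\kappa_\nu\ell u$ for smooth scalar functions $\iota_\nu$ and $\kappa_\nu$. Differentiating $z_\nu\cdot\ell=0$ gives

$$\iota_\nu\,(u\cdot\dot\ell)=\kappa_\nu\{\nu-(\ell u)\cdot\dot\ell\}.$$

If $u\cdot\dot\ell$ vanished at a point, then $\kappa_\nu$ would vanish there for two values of $\nu$, contrary to Step 1. Thus $\kappa_\nu\ne0$ and $z_{j\nu}=\kappa_\nu u_j(\ell_j+f+g\nu)$, where $f$ and $g\ne0$ do not depend on $j$ or $\nu$.

Add $\int f$ to every $L_j$ and use $\int g$ as time. Write $x_j$ for the new derivative of $L_j$, and redefine $z_\nu$, $u_j$ and $\kappa_\nu$ accordingly. We obtain

$$z_{j\nu}=\kappa_\nu u_j(x_j+\nu),\qquad u_j=1\Big/\prod_{i\ne j}(x_j-x_i). \tag{8}$$

Let $m_j=\dot u_j/u_j$, and let $k_2\nu^2+k_1\nu+k_0$ interpolate $\dot\kappa_\nu/\kappa_\nu$ at the three values of $\nu$. Since $\dot z_{j\nu}=-\nu x_jz_{j\nu}$, the left side below vanishes at those values. Hence, as polynomials in $\nu$,

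$$(x_j+\nu)\{k_2\nu^2+(x_j+k_1)\nu+k_0+m_j\}+\dot x_j=k_2\prod_{i=1}^3(\nu-\nu_i).$$

Put $\sigma=\nu_1+\nu_2+\nu_3$. The $x_j$ are distinct, so the coefficients of $\nu^2$ give $k_2=-1$ and $k_1=\sigma$. Setting $\nu=-x_j$ then gives

$$\dot x_j=\Pi(x_j),\qquad \Pi(x)=(x+\nu_1)(x+\nu_2)(x+\nu_3).$$

The coefficients of $\nu$ give $m_j=-x_j^2-\sigma x_j+\text{const}$, where "const" does not depend on $j$. On the other hand, the definition of $u_j$ gives

$$m_j=-\sum_{i\ne j}\frac{\Pi(x_j)-\Pi(x_i)}{x_j-x_i}=-x_j^2-\Big(\sum_ix_i+2\sigma\Big)x_j+\text{const}.$$

It follows that

$$x_0+x_1+x_2+x_3\equiv-\sigma. \tag{9}$$

*Step 3: The limit $t\to-\infty$.* The $x_j$ are distinct solutions of $\dot x=\Pi(x)$. They extend analytically to $t\to-\infty$, so (9) persists. Solutions above $-\nu_2$ tend to $-\nu_1$, those below $-\nu_2$ tend to $-\nu_3$, and at most one equals $-\nu_2$. Since $2\nu_1+\nu_2+\nu_3>\sigma$, at least three tend to $-\nu_1$.

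Let $\rho_i=\Pi'(-\nu_i)$, so that $\rho_1,\rho_3>0$. By analytic linearization at a simple zero, the solutions tending to $-\nu_1$ have the form

$$-\nu_1+\psi(\epsilon_je^{\rho_1t}),\qquad \psi(y)=y+\psi_2y^2+\psi_3y^3+\cdots,$$

for sufficiently negative $t$, with distinct real $\epsilon_j$. We have $\Pi(-\nu_1+y)=\rho_1y+by^2+y^3$ with $b>0$. Substitution gives $\psi_2=b/\rho_1>0$ and $\psi_3=(2b\psi_2+1)/(2\rho_1)>0$. Likewise, a nonconstant solution tending to $-\nu_3$ is a power series in $e^{\rho_3t}$ with a nonzero linear term.

Put $e_k=\sum_j\epsilon_j^k$. The term $\psi_2e_2e^{2\rho_1t}$ in (9) is nonzero. It must be cancelled by a fourth, nonconstant solution tending to $-\nu_3$, so $2\rho_1$ is an integer multiple of $\rho_3$. The linear term of that solution must also be cancelled, so $\rho_3$ is an integer multiple of $\rho_1$. Two cases remain.

If $\rho_3=\rho_1$, the $\nu_i$ are equally spaced, and by symmetry the fourth solution is $-\nu_3-\psi(\epsilon e^{\rho_1t})$ for some $\epsilon$. Then $e_k=\epsilon^k$ for $k=1,2,3$. Newton's identities force two of the three $\epsilon_j$ to vanish, contradicting their distinctness.

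If $\rho_3=2\rho_1$, then $e_1=e_3=0$, so the three $\epsilon_j$ are $-\epsilon,0,\epsilon$ for some $\epsilon>0$. The ordered solutions satisfy

$$x_{(1)}<-\nu_2<x_{(2)}<x_{(3)}\equiv-\nu_1<x_{(4)}.$$

By (8), the corresponding signs of $z_{\nu_2}/\kappa_{\nu_2}$ are $(+,+,-,+)$. As $a_{2\nu_2}a_{3\nu_2}<0$, the solution $x_{(3)}$ has index $2$ or $3$. But (8) shows that its coefficient at $\nu_1$ is zero, contradicting $a_{2\nu_1}a_{3\nu_1}<0$. ∎

### A.3 Proof of Proposition 2

Equality of the zero-truncated laws means that $p=\kappa\tilde p$ for all $m\ge1$, for some constant $\kappa>0$. Let $\mu=\sum_sG_s+\sum_s\tilde G_s$, $g_s=dG_s/d\mu$, and $\tilde g_s=\kappa\,d\tilde G_s/d\mu$. Let $p_\nu$ denote (3) with intensities $\nu\lambda_s$ and entry weights $g_s(\nu)$, and define $\tilde p_\nu$ likewise. Then $\int p_\nu\,d\mu=\int\tilde p_\nu\,d\mu$ for $m\ge1$.

*Step 1: Separating the frailty values.* Let $m_0=\max(K,\tilde K)-1$, and fix $\mathbf t=(t_1,\dots,t_m)$ with $m\ge m_0$. After these events, every subject is in the top stratum. Appending $l$ events at $\tau$ therefore multiplies both $p_\nu(\mathbf t)$ and $\tilde p_\nu(\mathbf t)$ by $\nu^l$.

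The measures $p_\nu(\mathbf t)\mu(d\nu)$ and $\tilde p_\nu(\mathbf t)\mu(d\nu)$ thus have the same moments. They have a finite exponential moment, by the bound at the start of this appendix, so they are equal. Using a countable dense set of $\mathbf t$ and continuity, we find a set $\mathcal N$ of full $\mu$-measure such that

$$p_\nu(\mathbf t)=\tilde p_\nu(\mathbf t)\qquad\text{for all }\nu\in\mathcal N\text{ and all }\mathbf t\text{ with }m\ge m_0.$$

Now $p_\nu(\mathbf t)>0$ exactly when $\sum_sg_s(\nu)>0$, which proves (i). By Condition III, we may assume that $g_1,\tilde g_1>0$ on $\mathcal N$. Appending one event at $t$ to $m_0$ events at $0$ shows that $\lambda_K=\tilde\lambda_{\tilde K}$.

From now on, assume that there are at least three support points. Then $\mathcal N$ has at least three elements.

*Step 2: The number of strata.* For $s<K$, define

$$q_{\nu s}(t)=\frac{\lambda_s(t)}{\lambda_K(t)}\exp\Big\{\nu\int_t^\tau(\lambda_s-\lambda_{s+1})\Big\},$$

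and let $w_{\nu s}=g_s(\nu)e^{-\nu\Lambda_s(\tau)}$ for all $s$. Dividing $p_\nu$ by $\prod_i\nu\lambda_K(t_i)$ gives

$$\Phi_\nu(\mathbf t)=\sum_{s=1}^Kw_{\nu s}\prod_{i=1}^{K-s}q_{\nu,s+i-1}(t_i), \tag{10}$$

and $\Phi_\nu=\tilde\Phi_\nu$ for $\nu\in\mathcal N$. Only the term $s=1$ involves $t_{K-1}$.

Call $\nu$ *regular* if $q_{\nu,K-1}$ is nonconstant on every interval $[t,\tau]$ with $t<\tau$. At most one $\nu$ is not regular. Indeed, two such values would make $\int_t^\tau(\lambda_{K-1}-\lambda_K)$ constant near $\tau$, contrary to Condition II.

If $\tilde K<K$, then $\tilde\Phi_\nu$ does not involve $t_{K-1}$, whereas $\Phi_\nu$ varies with it for regular $\nu$. The case $\tilde K>K$ is symmetric. Hence $K=\tilde K$, and we take $m=K-1$ below.

*Step 3: The intensities.* Setting $t_1=\dots=t_{K-2}=0$ in (10) gives

$$\tilde q_{\nu,K-1}=a_\nu q_{\nu,K-1}+b_\nu,\qquad a_\nu>0. \tag{11}$$

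Multiply by $\lambda_Ke^{-\nu\Lambda_K}$ and integrate. For each $\nu\in\mathcal N$, this yields a linear relation among

$$1,\qquad e^{-\nu\Lambda_K},\qquad e^{-\nu\Lambda_{K-1}},\qquad e^{-\nu\tilde\Lambda_{K-1}}$$

whose last two coefficients have opposite signs.

By Condition II, both $\lambda_{K-1}$ and $\tilde\lambda_{K-1}$ differ from $\lambda_K$ throughout some interval $[t_0,\tau]$ with $t_0<\tau$. Lemma 3 shows that they cannot differ from each other anywhere on it. So $\tilde q_{\nu,K-1}=q_{\nu,K-1}$ on $[t_0,\tau]$. For regular $\nu$, (11) then forces $a_\nu=1$ and $b_\nu=0$, and the equality holds on all of $[0,\tau]$.

Fix a regular $\nu\in\mathcal N$ and $t_1\le\dots\le t_{K-2}<\tau$. Subtract (10) at two later values of $t_{K-1}$ where $q_{\nu,K-1}$ differs. This gives

$$w_{\nu1}\prod_{i\le K-2}q_{\nu i}(t_i)=\tilde w_{\nu1}\prod_{i\le K-2}\tilde q_{\nu i}(t_i),$$

and continuity extends the identity to $t_{K-2}=\tau$. Varying $t_i$, with the earlier times at $0$ and the later times at $\tau$, shows that $\tilde q_{\nu i}\propto q_{\nu i}$.

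Thus, for every $s<K$ and at least two values of $\nu$, the function

$$\log\frac{\lambda_s(t)}{\tilde\lambda_s(t)}+\nu\int_t^\tau\{(\lambda_s-\lambda_{s+1})-(\tilde\lambda_s-\tilde\lambda_{s+1})\}$$

is constant in $t$. Subtracting the two versions gives $\lambda_s-\lambda_{s+1}=\tilde\lambda_s-\tilde\lambda_{s+1}$. Since $\lambda_K=\tilde\lambda_K$, part (ii) follows.

*Step 4: The joint distribution.* For regular $\nu\in\mathcal N$, suppose that $s$ is the smallest index with $w_{\nu s}\ne\tilde w_{\nu s}$. If $s=K$, then $\Phi_\nu-\tilde\Phi_\nu$ is a nonzero constant. If $s<K$, it varies with $t_{K-s}$ through $q_{\nu,K-1}$. Both are impossible. Hence $G_s=\kappa\tilde G_s$ for every $s$, except possibly at one point $\nu_*$.

If the frailty has no atoms, this point carries no mass under either parameter, by (i). Comparing total masses then gives $\kappa=1$.

If instead the window laws agree, then $\kappa=1$ directly. Put $y_s=(G_s-\tilde G_s)(\{\nu_*\})e^{-\nu_*\Lambda_s(\tau)}$. Comparing the densities with $0,\dots,K-1$ events at $\tau$ gives $yE=0$, where $E$ is formed from the intensities $\nu_*\lambda_s$. Lemma 1(b) gives $y=0$. ∎

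## B Proof of Proposition 3

*Step 1: Population identities.* Define $c_s^\circ$ and $X^\circ$ as in (2), with $\tau_R$ in place of $\tau$. Each $c_s^\circ$ is a constant multiple of $c_s$. Let $C(t)=\int_{\tau_L}^tX^\circ$ and $C_s=C_{s,s^+}$, and put

$$A^\circ_{ks}=P\{V=k,\ S(\tau_L)=s,\ N^\circ=0\},\qquad E^\circ_{sl}=P\{W=l\mid S(\tau_R)=s\}.$$

The Markov property gives

$$H=A^\circ E^\circ,\qquad J(t)=A^\circ C(t)E^\circ,\qquad v=A^\circ\mathbf 1.$$

Since $S(\tau_L)\ge V$ almost surely and $\pi_1>0$, the matrix $A^\circ$ is upper triangular with positive diagonal. As $\tau_R\uparrow\tau$, we have $(l-1)!\,(\tau-\tau_R)^{1-l}E^\circ_{sl}\to E_{sl}$. So $E^\circ$ is invertible for $\tau_R$ close to $\tau$.

The solution spaces of (5) on $[\epsilon,\tau-\epsilon]$ are finite-dimensional and shrink as $\epsilon\downarrow0$. By continuity and Lemma 2, their intersection is $\{0\}$, so they are trivial for small $\epsilon$. Conditions (E1) and (E2) are unaffected by rescaling the $c_s$. We can therefore choose $\delta$ so that $E^\circ$ is invertible and the $c_s^\circ$ are not exceptional on $[\tau_L,\tau_R]$.

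*Step 2: The algorithm recovers the truth.* Write $Q=(A^\circ)^{-1}=DY$, where $D=\operatorname{diag}(d_1,\dots,d_K)$ and $Y$ is unit upper triangular. Then $M(t)=J(t)H^{-1}=Q^{-1}C(t)Q$. For $s\le K-2$, triangularity gives $M_{s,s+1}=(d_{s+1}/d_s)C_s$, and $QM=CQ$ gives

$$Y_sM(t)=M_{s,s+1}(t)Y_{s+1}.$$

So $Y$ makes the population criterion zero.

Let $\Delta$ be any strictly upper triangular solution of the same equations. Then $\Gamma=D\Delta A^\circ$ is strictly upper triangular and satisfies $\Gamma_sC(t)=C_s(t)\Gamma_{s+1}$. Differentiating and applying Lemma 2 gives $\Delta=0$. The population least squares problem thus has a positive definite Gram matrix and the unique solution $Y$.

Next, $Qv=\mathbf 1$ gives $D=\operatorname{diag}(Yv)^{-1}$, so Step 3 of the algorithm recovers $Q$ and $C$. By (4), Step 4 recovers $R_s(t)=\exp\int_t^{\tau_R}\lambda_s$. Finally, $\sum_kA^\circ_{ks}=P\{S(\tau_L)=s\}/R_s(\tau_L)$, which justifies Step 5.

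*Step 3: Asymptotics.* The indicators defining $(\hat H,\hat v,\hat J)$ form a Donsker class. The least squares solution is a smooth function of a positive definite Gram matrix and a vector, and both are bounded bilinear functions of $M$. The other operations are matrix products and inverses, exponentials, logarithms of functions bounded away from zero, and Stieltjes integrals.

Each of these integrals is a linear combination of integrals against the entries of $\hat J$, whose total variations are at most one. The map $(F_1,F_2)\mapsto\int F_1\,dF_2$, with $F_2$ restricted to a set of bounded total variation, is Hadamard differentiable at pairs of functions of bounded variation (van der Vaart and Wellner, 1996, Lemma 3.9.17). By the chain rule, Algorithm 1 is Hadamard differentiable at $(H,v,J)$. The functional delta method and its bootstrap version (ibid., Theorems 3.9.4 and 3.9.11) prove (i).

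For (ii), $\int\mathcal K_h(u-t)\,d\hat C_s(u)$ is the $(s,s^+)$ entry of

$$\hat Q\Big\{\int\mathcal K_h(u-t)\,d\hat J(u)\Big\}\hat H^{-1}\hat Q^{-1}.$$

The term in braces is a kernel estimator of the $\alpha$-Hölder subdensity $A^\circ X^\circ(t)E^\circ$. Its bias is $O(h^\alpha)$ and its variance is $O\{(nh)^{-1}\}$. The factors $\hat Q$, $\hat H$ and $\hat R_s$ have errors $O_p(n^{-1/2})$. Since $\lambda_s=c_s^\circ R_{s^+}/R_s$, the stated rate follows. ∎
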